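\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\FHS}{{\rm FHS}}
\newcommand{\Label}{{\rm Label}}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{Learning Functions of Boolean Halfspaces with Small Weights\\ from Membership and Equivalence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact learning of an arbitrary function of $k$ Boolean halfspaces in $n$ variables, with integer weights between $-t$ and $t$, from membership and equivalence queries. The known algorithm for this class learns an automaton and takes time $(nt)^{O(k)}$, which is polynomial only for constant $k$.

We remove $k$ from the exponent of $n$. Our algorithm takes time $2^{O(k^2\log^2(2kt))}\,poly(n)$, and the number of its equivalence queries does not depend on $n$. In particular, intersections of $\sqrt{\log n}/\log\log n$ majorities, and majority circuits with that many gates, are learnable with membership queries in polynomial time under every distribution. Under cryptographic assumptions we show that small weights are necessary. With weights up to $n$, intersections of $k$ halfspaces require time $n^{\Omega(k)}$. With unrestricted weights, membership queries do not help even for intersections of two halfspaces.
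\end{abstract}

\section{Introduction}
A {\it Boolean halfspace} is a function $[w\cdot x\ge u]$ on $\{0,1\}^n$, with integer {\it weights} $w_1,\ldots,w_n$ and an integer {\it threshold} $u$. This paper is about learning a function
$$f(x)=g\big([w^1\cdot x\ge u_1],\ldots,[w^k\cdot x\ge u_k]\big)$$
where the halfspaces and $g:\{0,1\}^k\to\{0,1\}$ are unknown and every weight has absolute value at most $t$. We work in Angluin's model \cite{A88}. A {\it membership query} returns the value of $f$ on an assignment in $\{0,1\}^n$. An {\it equivalence query} submits a circuit $h$ and returns either ``yes'', if $h\equiv f$, or a {\it counterexample} $x$ with $h(x)\ne f(x)$. Equivalence queries can be simulated with random examples. So an algorithm in this model also PAC learns the class, with membership queries, under every distribution.

When $g$ is the AND function, $f$ describes the feasible set of an unknown 0-1 program with $k$ constraints. One may think of $n$ objects with $k$ unknown measures each, and an instrument that reports only whether a set of objects meets all $k$ requirements. For general $g$, $f$ is a neural network with $k$ threshold units in its first layer.

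For $k=1$ and weights in $\{0,\ldots,t\}$, membership queries alone suffice. Abboud et al.\ \cite{AAB99} used $n^{O(t^5)}$ of them, and Abasi, Abdi and Bshouty \cite{AAB14} reduced this to $n^{O(t)}$; see also the survey \cite{B17}. The paper \cite{AAB14} also shows that a function of $k$ halfspaces has an automaton of size $(2nt)^{O(k)}$. With Angluin's algorithm for automata \cite{A87}, this gives a learning algorithm with that running time. Without membership queries, the algorithms of Klivans, O'Donnell and Servedio \cite{KOS04} take quasi-polynomial time for constant $k$ and polynomial weights. For arbitrary weights, time $2^{o(n)}$ for $k=2$ was reached only recently \cite{APS26}. Gopalan, Klivans and Meka \cite{GKM12} handle arbitrary weights with membership queries in time $(nk/\epsilon)^{O(k)}$, under product distributions.

None of these bounds is polynomial when $k$ grows with $n$, even for $t=1$. Such a bound is known for $k$-term DNF, the special case in which every halfspace is a conjunction and $g$ is OR. Blum and Rudich \cite{BR95} learn this class in time $2^{O(k)}poly(n)$, and Alman et al.\ \cite{ANPS25} in time $2^{\tilde O(\sqrt k)}poly(n)$. We know of no earlier bound of this form for intersections of $k$ majorities.

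Our main result (Theorem~\ref{main}) is such a bound for all functions of halfspaces with small weights. We give a randomized algorithm that runs in expected time
$$2^{O(k^2\log^2(2kt))}\, poly(n)$$
and asks $2^{O(k^2\log^2(2kt))}$ equivalence queries in expectation. The time is polynomial for $k=O(\sqrt{\log n}/\log\log n)$ and $t=(\log n)^{O(1)}$. In the PAC model the number of random examples is independent of $n$. The same algorithm learns circuits of any depth with $k$ threshold gates, provided that the wires leaving the inputs have small weights.

Each hypothesis of this result is needed. Without equivalence queries, a single halfspace with $t=1$ requires $2^{n-o(n)}$ queries \cite{AAB99}. Without membership queries, DNF with $\omega(1)$ terms is hard to learn if local pseudorandom generators of every polynomial stretch exist \cite{DV21}. For the weights we prove two new results. Under the expander assumption for Goldreich's generator, intersections of $k$ halfspaces with $t=n$ require time $n^{\Omega(k)}$ even with membership queries (Theorem~\ref{hard}). The automaton bound is then optimal for polynomial weights, up to the constant in the exponent. If one-way functions exist and the weights are unrestricted, then for every $k$ a polynomial time PAC algorithm with membership queries yields one without them (Theorem~\ref{useless}).

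The algorithm starts from the observation that the variables fall into at most $(2t+1)^k$ classes of symmetric variables. It keeps a partition of the variables that is coarser than these classes, and treats $f$ as a function of the number of ones in each block. While the partition is too coarse this function can be complicated, and a counterexample need not show which block to split. We therefore evaluate $f$ on random assignments with given counts. If two of them disagree, we can split a block. As long as they agree, we prove that the observed values have a description whose number of parts does not depend on $n$.

The algorithm is not proper, and we do not know whether the quadratic dependence on $k$ in the exponent is necessary. The same dependence appears in the algorithm of Eisenbrand and Weismantel \cite{EW20} for solving a known 0-1 program with $k$ constraints.

Section~2 contains the definitions and the structural lemmas. Section~3 gives the algorithm, and Section~4 proves the two results on large weights.

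\section{Definitions and Preliminary Results}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $[m]=[1,m]$. We assume $n\ge 2$ and $k,t\ge 1$, and that the learner knows $k$ and $t$.

The class $\FHS_{k,t}$ consists of the functions $f:\{0,1\}^n\to\{0,1\}$ with the following property. There are vectors $w^1,\ldots,w^k\in[-t,t]^n$, and sets of integers $U_1,\ldots,U_k$ of size at most $2^k$ each, such that $f(x)$ is determined by the bits
$$[w^j\cdot x\ge u],\qquad j\in[k],\ u\in U_j .$$
Functions of $k$ halfspaces are the case $|U_j|=1$. The class also contains every circuit of $k$ threshold gates whose input wires have weights in $[-t,t]$. Indeed, gate $j$ compares $w^j\cdot x$ with a number that depends only on the outputs of the earlier gates.

In Sections 2 and 3 we fix a target $f\in\FHS_{k,t}$ and such a representation. The {\it column} of the variable $x_p$ is $(w^1_p,\ldots,w^k_p)$. Let $\ell$ be the least positive integer with $2^\ell>(2\ell t+1)^k$, and put
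$$T=(2t+1)^k,\qquad R=(2\ell t+1)^k .$$
There are at most $T$ different columns. We have $\ell=O(k\log(2kt))$, $k<\ell$ and $t<T\le R<2^\ell$.

\subsection{Main Lemmas}
Our first lemma joins two integer points by short steps, so that $k$ given linear forms move in one direction only. The method, reordering a sum and finding two equal partial sums, is that of \cite{AAB14} and of the applications of the Steinitz lemma in \cite{EW20}.

\begin{lemma}\label{path}
Let $|I|\le\ell$, $A\in[-t,t]^{k\times I}$ and $z,z^*\in\mathbb Z^I$. There is a sequence $z=z^0,z^1,\ldots,z^m=z^*$ in $\mathbb Z^I$, with $m\le\|z^*-z\|_1$, such that
\begin{enumerate}
\item $\|z^{s+1}-z^s\|_1\le R$ for every $s$.
\item Every coordinate of $z^s$, and every coordinate of $Az^s$, is monotone in $s$.
\end{enumerate}
Its steps can be found in time $poly(R,\|z^*-z\|_1)$.
\end{lemma}
\begin{proof}
Let $v=z^*-z$. If $\|v\|_1\le R$ there is nothing to do. Otherwise we find an integer vector $\Delta\ne0$ with $\|\Delta\|_1\le R$, such that $\Delta_i$ lies between $0$ and $v_i$ for all $i$, and $(A\Delta)_j$ lies between $0$ and $(Av)_j$ for all $j$. The lemma then follows by induction, applied to $z+\Delta$ and $z^*$.

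Write $v$ as a sum of $\|v\|_1$ signed unit vectors. Give the $b$th unit vector in direction $i$ the time $b/|v_i|$, and sort all of them by time. Let $v^s$ be the sum of the first $s$ and let $\tau_s$ be the time of the $s$th, with $v^0=0$ and $\tau_0=0$. The number of vectors in direction $i$ among the first $s$ is between $\tau_s|v_i|-1$ and $\tau_s|v_i|$. So $|v^s_i-\tau_sv_i|\le1$, and every coordinate of $A(v^s-\tau_sv)$ has absolute value at most $\ell t$.

Round these coordinates down. There are only $R$ possible results, so two indices $0\le s<s'\le R$ give the same one. Let $\Delta=v^{s'}-v^s$ and $\theta=\tau_{s'}-\tau_s$. Then $0\le\theta\le1$ and $|(A\Delta)_j-\theta(Av)_j|<1$. Since $(A\Delta)_j$ and $(Av)_j$ are integers, $(A\Delta)_j$ lies between $0$ and $(Av)_j$. The other conditions hold because $\Delta$ is a sum of $s'-s$ of the unit vectors.
\end{proof}

The second lemma says that the weight of a random subset is spread out as soon as the subset is likely to contain many atypical elements. We use the Littlewood--Offord inequality of Erd\H{o}s \cite{E45}: if $c_1,\ldots,c_N$ are nonzero reals and the signs are independent and uniform, then $\sum_i\pm c_i$ takes any given value with probability at most ${N\choose\lfloor N/2\rfloor}2^{-N}\le 1/\sqrt N$.

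\begin{lemma}\label{anti}
Let $P_i$, $i\in I$, be disjoint nonempty finite sets whose elements have weights in $[-t,t]$. In each $P_i$ fix a most frequent weight, call the elements of any other weight {\rm atypical}, and let $\rho_i$ be their fraction. Choose independently, for each $i$, a uniform subset of $P_i$ of size $z_i\le|P_i|/2$. Let $S$ be the total weight chosen. If $\lambda:=\sum_i\rho_iz_i>0$, then for every $c$,
$$\Pr[S=c]\le13\sqrt{t/\lambda}.$$
\end{lemma}
\begin{proof}
Choose $z_i$ disjoint pairs in $P_i$ uniformly, and then one element of each pair by a fair coin. This gives the required distribution. A pair is {\it mixed} if exactly one of its elements is atypical. Let $N$ be the total number of mixed pairs and let $\mu={\bf E}[N]$.

Consider one set, of size $m$, with $a\ge1$ atypical elements, $b=m-a$ others, and $z\ge1$ pairs. A given pair is mixed with probability $p=2ab/(m(m-1))$. If $z\ge2$ then $m\ge4$, and two given pairs are both mixed with probability
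$$p^2\,\frac{(a-1)(b-1)}{ab}\cdot\frac{m(m-1)}{(m-2)(m-3)}\le p^2\Big(1+\frac2{m(m-3)}\Big).$$
Here we used $(a-1)(b-1)/(ab)=1-(m-1)/(ab)\le(1-2/m)^2$. Since $z\le m/2$, the number of mixed pairs in this set has variance at most $zp+2z^2p^2/(m(m-3))\le2zp$. The bound $2zp$ also holds for $z=1$. By independence, ${\bf Var}[N]\le2\mu$. Moreover $1-\rho_i\ge1/(2t+1)\ge1/(3t)$, so
$$\mu\ge\sum_i2\rho_i(1-\rho_i)z_i\ge\frac{2\lambda}{3t}.$$

If $\mu<1$, the claimed bound exceeds $1$. Otherwise Chebyshev's inequality gives $\Pr[N<\mu/2]\le8/\mu\le8/\sqrt\mu$. The two elements of a mixed pair have different weights. So for any choice of pairs with $N\ge\mu/2$, the coins give $S=c$ with probability at most $\sqrt{2/\mu}$. Finally $(8+\sqrt2)/\sqrt\mu\le13\sqrt{t/\lambda}$.
\end{proof}

\subsection{Symmetric Variables and Count Vectors}
The learner keeps a graph $\Gamma$ on the variables, which is complete at the start. It maintains the invariant that {\it any two variables with the same column are adjacent}. The connected components $P_1,\ldots,P_r$ of $\Gamma$ are called {\it blocks}. By the invariant, $r\le T$.

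Let $n_i=|P_i|$ and $Y=\prod_i[0,n_i]$. The {\it count vector} $c(x)\in Y$ of an assignment $x$ lists the number of ones of $x$ in each block. A {\it conflict} is a pair of assignments $x,x'$ with $c(x)=c(x')$ and $f(x)\ne f(x')$.

A conflict lets us split a block. The proof is an algorithmic form of the fact that symmetry of variables is transitive, which is also used in \cite{AAB14}.

\begin{lemma}\label{split}
Given a conflict, one can delete edges of $\Gamma$, keeping the invariant, until the number of blocks increases. Each deleted edge costs $O(\log n)$ membership queries and $poly(n)$ time.
\end{lemma}
\begin{proof}
We can obtain $x'$ from $x$ by at most $n$ transpositions, each of two variables in one block. Each of them is a product of at most $2n$ transpositions along edges of $\Gamma$. This gives a sequence of assignments from $x$ to $x'$ with at most $2n^2$ steps. Binary search finds a step at which $f$ changes. The two variables transposed in this step have different columns, so we may delete their edge. If the blocks have not changed, then $x,x'$ is still a conflict and we repeat.
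\end{proof}

Order each block uniformly at random, independently of the other blocks. For $y\in Y$ let $X(y)$ be the assignment in which the first $y_i$ variables of each $P_i$ are $1$ and the rest are $0$. Then $X(y)$ is uniform among the assignments with count vector $y$. When we compare $X(y)$ with $X(y')$, both use the same orders.

The procedure $\Label(y)$ asks membership queries on $N_0$ independent copies of $X(y)$, where $N_0$ is fixed in Section~3. If two answers differ, it has found a conflict. Otherwise it returns the common answer, and later calls on $y$ return the same value until the blocks change. Let $\delta=T^{-\ell}/4$. A returned label is {\it accurate} if $\Pr[f(X(y))\ne\Label(y)]<\delta$. By the union bound,
\begin{equation}\label{couple}
\mbox{if $y$ and $y'$ have different accurate labels, then }\Pr[f(X(y))=f(X(y'))]<T^{-\ell}/2 .
\end{equation}

\subsection{Properties of Functions of Halfspaces}
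The dimension of $Y$ can be exponential in $k$. We first reduce $Y$ to a small number of faces of dimension less than $\ell$, and then describe the labels on one face.

An {\it exchange} is a nonzero vector $e\in\{-1,0,1\}^r$ with at most $\ell$ nonzero entries. There are at most $E:=(2T+1)^\ell$ exchanges. Choose $\gamma_1,\ldots,\gamma_r\in[E+1]$ so that $\gamma\cdot e\ne0$ for every exchange $e$. They can be chosen in order, since an exchange whose last nonzero entry is $e_i$ forbids at most one value of $\gamma_i$. An exchange is {\it descending} if $\gamma\cdot e<0$.

The learner keeps a list $\cE$ of descending exchanges. To {\it reduce} $y\in Y$, it repeatedly replaces $y$ by $y+e$, where $e$ is the first exchange in $\cE$ with $y+e\in Y$. Each step decreases $\gamma\cdot y$, so there are at most $(E+1)n$ steps. A vector to which no exchange of $\cE$ applies is {\it reduced}.

For the analysis, fix a most frequent column $a^i$ in each block $P_i$. An exchange $e$ is {\it neutral} if $\sum_ie_ia^i=0$. The learner does not know which exchanges are neutral.

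\begin{lemma}\label{neutral}
If $e$ is neutral and $y,y+e\in Y$ have accurate labels, then these labels are equal.
\end{lemma}
\begin{proof}
The assignments $X(y)$ and $X(y+e)$ differ in one variable of each block with $e_i\ne0$, and nowhere else. These variables are uniform in their blocks and independent. With probability at least $T^{-\ell}$, each of them has the column $a^i$ of its block. In that case every $w^j$ has the same value on both assignments, and so does $f$. Now use (\ref{couple}).
\end{proof}

The {\it face} of $y\in Y$ is the pair $(I,H)$, where
$$I=\{i: 0<y_i<n_i\},\qquad H=\{i: y_i>n_i/2\}.$$
The next lemma counts the faces of reduced vectors. Its first part is the pigeonhole argument of Eisenbrand and Shmonin \cite{ES06}. For the second we use Sauer's lemma \cite{S72}: if a family of subsets of $[r]$ has more than $\sum_{i<\ell}{r\choose i}$ members, then it {\it shatters} some set $J$ of size $\ell$. That is, every subset of $J$ is the intersection of $J$ with a member of the family.

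\begin{lemma}\label{faces}
Suppose that $\cE$ contains all the descending neutral exchanges. Then
\begin{enumerate}
\item The face $(I,H)$ of every reduced vector has $|I|<\ell$.
\item The reduced vectors have at most $2^\ell(T+1)^{2\ell}$ different faces.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J\subseteq[r]$ have size $\ell$. The $2^\ell$ subset sums of the vectors $a^i$, $i\in J$, lie in $[-\ell t,\ell t]^k$, which has $R<2^\ell$ elements. So two of them are equal. Their difference, with a suitable sign, gives a descending neutral exchange $e^J\in\cE$ whose nonzero entries lie in $J$.

If $J\subseteq I$ then $y+e^J\in Y$, and $y$ is not reduced. This proves 1.

Let $F(y)=\{i:y_i=n_i\}$. If $F(y)\cap J=\{i:e^J_i=-1\}$, then again $y+e^J\in Y$. So the sets $F(y)$ of the reduced vectors shatter no set of size $\ell$, and there are at most $(T+1)^\ell$ of them. The face of $y$ is determined by $F(y)$, $I$ and $H\cap I$. By 1, there are at most $(T+1)^\ell$ choices for $I$, and then at most $2^\ell$ for $H\cap I$.
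\end{proof}

Now fix a face $(I,H)$ with $|I|<\ell$. Let $x^0$ be the assignment that is $1$ exactly on the blocks in $H$, and let
$$Z=\{z\in\mathbb Z^I: 0\le z_i\le n_i/2\}.$$
We identify $z\in Z$ with the count vector obtained from $x^0$ by flipping $z_i$ variables of $P_i$ for each $i\in I$. Every count vector with face $(I,H)$ has this form. In $X(z)$ the flipped variables form a uniform subset of size $z_i$ in each block. They are the first $z_i$ variables if $i\notin H$, and the last $z_i$ if $i\in H$.

Flipping the variable $x_p$ in $x^0$ changes $w^j\cdot x$ by $\pm w^j_p$. Call this number the {\it effect} of $x_p$ on row $j$. Let $A^*_{ji}$ be a most frequent effect on row $j$ among the variables of $P_i$.

A {\it candidate} is a matrix $A\in[-t,t]^{k\times I}$. There are at most $T^\ell$ candidates, and $A^*$ is one of them. The {\it forms} of $A$ are the functions $z\mapsto z_i$, $i\in I$, and $z\mapsto(Az)_j$, $j\in[k]$. There are at most $2\ell$ forms. Put
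$$\Lambda=t\big(26k2^k(2Rt+1)\big)^2,\qquad D=4kt\Lambda+Rt,\qquad M=\max\{2kR\Lambda+1,\ 2^k(2D+1)\}.$$
All three numbers are $2^{O(\ell)}$.

The following lemma is the heart of the algorithm. It shows that labels change only near a bounded number of hyperplanes with small coefficients. It holds even when the blocks mix many different columns.

\begin{lemma}\label{boundary}
For each form $\sigma$ of $A^*$ there is a set $\Theta_\sigma$ of at most $M$ integers such that the following holds. If $z,z'\in Z$ have different accurate labels and $\|z-z'\|_1\le R$, then some form $\sigma$ of $A^*$ satisfies
$$\sigma(z)\ne\sigma(z')\quad\mbox{and}\quad\sigma(z)\in\Theta_\sigma .$$
\end{lemma}
\begin{proof}
For the form $z_i$ let $\Theta_\sigma=[0,2kR\Lambda]$. For the form $(A^*z)_j$ let $\Theta_\sigma$ be the set of integers within distance $D$ of $u-w^j\cdot x^0$ for some $u\in U_j$.

Suppose that no form satisfies the conclusion. Let $X=X(z)$ and $X'=X(z')$. They differ in at most $R$ variables. Call row $j$ {\it disturbed} if $[w^j\cdot X\ge u]\ne[w^j\cdot X'\ge u]$ for some $u\in U_j$. This requires both $w^j\cdot X\ne w^j\cdot X'$ and $|w^j\cdot X-u|\le Rt$. We show that each row is disturbed with probability at most $1/(2k)$. Then $f(X)=f(X')$ with probability at least $1/2$, which contradicts (\ref{couple}).

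Fix $j$. Call a variable of $P_i$ atypical if its effect on row $j$ is not $A^*_{ji}$, and let $\rho_i$ be the fraction of such variables. Then $\lambda=\sum_{i\in I}\rho_iz_i$ is the expected number of atypical variables that are flipped in $X$. There are three cases.

\medskip\noindent
{\bf Case I.} $\lambda\ge\Lambda$. At most $2^k(2Rt+1)$ integers are within distance $Rt$ of $U_j$. By Lemma~\ref{anti}, applied to the effects, $w^j\cdot X$ is one of them with probability at most
$$2^k(2Rt+1)\cdot13\sqrt{t/\Lambda}=\frac1{2k}.$$

\noindent
{\bf Case II.} $\lambda<\Lambda$ and $(A^*z)_j=(A^*z')_j$. If $z_i\ne z_i'$ then $z_i>2kR\Lambda$ by our supposition, and so $\rho_i\le\lambda/z_i<1/(2kR)$. The assignments $X$ and $X'$ differ at no more than $R$ fixed positions of the random orders, all in such blocks. Each position holds a uniform variable of its block. So with probability at least $1-1/(2k)$ none of these variables is atypical, and then
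$$w^j\cdot X'-w^j\cdot X=(A^*(z'-z))_j=0.$$

\noindent
{\bf Case III.} $\lambda<\Lambda$ and $(A^*z)_j\ne(A^*z')_j$. By our supposition, $|w^j\cdot x^0+(A^*z)_j-u|>D$ for all $u\in U_j$. By Markov's inequality, with probability at least $1-1/(2k)$ at most $2k\Lambda$ atypical variables are flipped in $X$. The effect of each differs from the typical effect in its block by at most $2t$. In that case
$$|w^j\cdot X-w^j\cdot x^0-(A^*z)_j|\le4kt\Lambda,$$
and so $|w^j\cdot X-u|>Rt$ for all $u\in U_j$.
\end{proof}

\section{The Learning Algorithm}
We now combine the lemmas of Section~2. The algorithm works in {\it phases}. During a phase the blocks and the list $\cE$ are fixed. At the start, and whenever the blocks change, $\cE$ is set to the list of all descending exchanges.

For each face met during the phase the algorithm keeps a {\it record}, which consists of
\begin{enumerate}
\item A candidate $A$, initially the first in some fixed order.
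\item For each form $\sigma$ of $A$, a set of {\it cuts}, initially empty. A cut is a number in $\mathbb Z+\frac12$. Two points $z,z'\in Z$ are in the same {\it cell} if, for every form $\sigma$, no cut of $\sigma$ lies between $\sigma(z)$ and $\sigma(z')$.
\item A set of {\it stored} points of $Z$ with their labels, initially empty, with at most one point in each cell.
\end{enumerate}
All records are erased when a phase ends.

The hypothesis $h$ is defined as follows. On input $x$ it reduces $c(x)$, finds the face and the cell of the reduced vector, and outputs the label of the point stored in that cell. If there is no such record or no such point, it outputs $0$.

The algorithm asks an equivalence query with $h$ and stops if the answer is ``yes''. Otherwise it receives a counterexample $x$. Let $b=f(x)$, and let $z$ be the reduction of $c(x)$, viewed as a point of the set $Z$ of its face. The algorithm performs the first of the following steps that applies, and then asks the next equivalence query.

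\medskip\noindent
{\bf Step 1.} $\Label(c(x))\ne b$. Then $x$ and any assignment sampled for $c(x)$ form a conflict. Split a block by Lemma~\ref{split} and begin a new phase. The same is done, at once, if any call to $\Label$ in any step finds a conflict.

\medskip\noindent
{\bf Step 2.} $\Label(z)\ne b$. By binary search along the reduction of $c(x)$, find a step from $y$ to $y+e$ with $\Label(y)\ne\Label(y+e)$. Remove $e$ from $\cE$ and begin a new phase.

\medskip\noindent
{\bf Step 3.} The cell of $z$ has no stored point. Store $z$ with the label $b$.

\medskip\noindent
{\bf Step 4.} The cell of $z$ has a stored point $z^*$. Its label is $h(x)\ne b$. Join $z$ to $z^*$ by the sequence of Lemma~\ref{path} for the current candidate. The coordinates are monotone along it, so it stays in $Z$. By binary search find consecutive points $z',z''$ with different labels. For every form $\sigma$ with $\sigma(z')\ne\sigma(z'')$, add the cut $\sigma(z')\pm\frac12$ that lies between $\sigma(z')$ and $\sigma(z'')$. If this step has now been performed more than $4\ell M$ times in this record with the current candidate, move to the next candidate and erase the cuts and the stored points of the record.

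\medskip
We first bound the number of counterexamples.

\begin{lemma}\label{count}
As long as all returned labels are accurate, every reduced vector has $|I|<\ell$, no record runs out of candidates, and the number of counterexamples is at most
$$B:=T(E+1)\cdot2^\ell(T+1)^{2\ell}\cdot T^\ell\cdot2(4\ell M+2)^{2\ell}=2^{O(\ell^2)} .$$
\end{lemma}
\begin{proof}
The number of blocks increases with every split and is at most $T$. Between splits, at most $E$ exchanges are removed. So there are at most $T(E+1)$ phases. By Lemma~\ref{neutral}, Step 2 never removes a neutral exchange. Lemma~\ref{faces} therefore applies in every phase. It gives $|I|<\ell$, and at most $2^\ell(T+1)^{2\ell}$ records per phase.

Consider Step 4. The points $z$ and $z^*$ are in one cell, and all the forms are monotone along the sequence. So $z'$ and $z''$ are in that cell too, and every cut that the step adds is new. If the candidate is $A^*$, then by Lemma~\ref{boundary} one of the new cuts, say of $\sigma$, is at distance $\frac12$ from $\Theta_\sigma$. There are at most $2\ell\cdot2M$ such cuts in total. So $A^*$ is never discarded, and the record does not run out of candidates.

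A record uses at most $T^\ell$ candidates. With one candidate, Step 4 is performed at most $4\ell M+1$ times, and each time adds at most one cut to each form. So there are at most $(4\ell M+2)^{2\ell}$ cells. Adding cuts only refines the cells, so this also bounds the number of times Step 3 is performed. Together, Steps 3 and 4 are performed fewer than $2(4\ell M+2)^{2\ell}$ times per candidate. Each phase has at most one further counterexample, the one that ends it. Multiplying gives the bound.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is a randomized algorithm that exactly learns $\FHS_{k,t}$ and never outputs a wrong hypothesis. For some $Q=2^{O(k^2\log^2(2kt))}$, in expectation it
\begin{enumerate}
\item asks at most $Q$ equivalence queries,
\item asks $O(n^2\log n+Q\log^2n)$ membership queries, and
\item runs in time $Q\cdot poly(n)$, where the polynomial does not depend on $k$ or $t$.
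\end{enumerate}
\end{theorem}
\begin{proof}
Run the algorithm above. If one of the three conclusions of Lemma~\ref{count} is seen to fail, abandon the run and start again from the complete graph. A run that is not abandoned ends with the answer ``yes''.

The binary searches in Steps 2 and 4 are over at most $(E+1)n$ steps. So one counterexample causes at most $K=O(\ell^2+\log n)$ calls to $\Label$, and one run makes at most $BK$ calls. Take $N_0=\lceil\delta^{-1}\ln(4BK)\rceil$. Whatever happened before, a call on a new vector returns an inaccurate label with probability at most $2(1-\delta)^{N_0}\le1/(2BK)$. By Lemma~\ref{count}, a run is abandoned with probability at most $1/2$. The expected number of runs is thus at most two.

A run asks at most $B+1$ equivalence queries. The calls to $\Label$ use at most $BKN_0=2^{O(\ell^2)}\log^2n$ membership queries. Fewer than $n^2$ edges are deleted, and this uses $O(n^2\log n)$ membership queries. The list $\cE$ and the records have $2^{O(\ell^2)}$ entries. So a reduction, a sequence of Lemma~\ref{path} and a circuit for $h$ can each be computed in time $2^{O(\ell^2)}poly(n)$. Finally, $\ell=O(k\log(2kt))$.
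\end{proof}

As in \cite{A88}, each equivalence query can be replaced by a test on $O(\epsilon^{-1}\log Q)$ random examples. So under every distribution, $\FHS_{k,t}$ can be learned to error $\epsilon$, with probability at least $0.9$, from membership queries and $2^{O(k^2\log^2(2kt))}/\epsilon$ random examples.

\section{Halfspaces with Large Weights}
This section shows that Theorem~\ref{main} does not extend to large weights, even when $g$ is the AND function. We state the results for distribution-free PAC learning with membership queries, where the hypothesis is any circuit. They then apply to exact learning algorithms as well.

\subsection{Polynomial Weights}
Consider a hypergraph $G$ on $N$ vertices whose edges are $d$-tuples of distinct vertices. We call it {\it expanding} if every set of $r\le N^{0.99}$ edges covers at least $0.9dr$ vertices. Let
$$P_d(b_1,\ldots,b_d)=b_1\oplus\cdots\oplus b_{\lfloor d/2\rfloor}\oplus{\rm MAJ}(b_{\lfloor d/2\rfloor+1},\ldots,b_d).$$
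For an assignment $\xi$ of bits to the vertices, let $G(\xi)$ be the string that has, for each edge, the value of $P_d$ on the bits of that edge. This is Goldreich's construction \cite{G00}. We use the following form, for constant $d$ and polynomial size circuits, of the assumption of Applebaum and Raykov \cite{AR16} that it is pseudorandom on expanders.

\begin{assumption}
There is $\alpha>0$ such that the following holds for every sufficiently large constant $d$. For every infinite family of expanding hypergraphs $G$ with at most $N^{\alpha d}$ edges, no circuits of size $poly(N)$ distinguish $G(\xi)$, for uniform $\xi$, from a uniform string with advantage $1/4$.
\end{assumption}

Daniely and Vardi \cite{DV21} derive hardness of learning from this generator by presenting random edges as examples. A membership query could ask about a tuple that is not an edge, and the output of the generator does not answer such a query. We avoid this with an expander whose edges are recognized by a few linear equations.

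\begin{lemma}\label{expander}
Fix integers $d$ and $1\le s<d/1000$. For every sufficiently large $q$ there is a map $\phi:[d]\times[q]\to\mathbb Z_q^{d-s}$ with the following property. The hypergraph on $[d]\times[q]$ whose edges are the tuples $((1,i_1),\ldots,(d,i_d))$ with $\sum_a\phi(a,i_a)=0$ is expanding, and has between $q^s/2$ and $2q^s$ edges.
\end{lemma}
\begin{proof}
Let $N=dq$ and choose $\phi$ uniformly. The sums of two different tuples are uniform and independent. So the number of edges has mean $q^s$ and variance at most $q^s$, and it is in the stated range with probability $1-o(1)$.

Call a set of $r\le N^{0.99}$ tuples {\it bad} if it covers fewer than $0.9dr$ vertices and no proper subset has the corresponding property. A hypergraph that is not expanding contains a bad set.

Every nonempty subset of a bad set has a vertex that lies in exactly one of its tuples. This is clear for one or two tuples. A subset of $r'\ge3$ tuples covers at least $0.9d(r'-1)>dr'/2$ vertices, so not all of them are covered twice. Hence the tuples of a bad set can be ordered so that each has a vertex that is in none of the earlier ones. Their sums are therefore independent, and all $r$ are edges with probability $q^{-(d-s)r}$.

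Let $v=\lfloor0.9dr\rfloor$, which is at most $N$ for large $q$. The number of bad sets of size $r$ is at most
$${N\choose v}v^{dr}\le(eN)^{0.9dr}v^{0.1dr}\le(Cq^{0.999d})^r,$$
where $C$ depends only on $d$. So the hypergraph contains a bad set with probability at most $\sum_{r\ge1}(Cq^{s-d/1000})^r=o(1)$.
\end{proof}

\begin{theorem}\label{hard}
Under the assumption, there is $c>0$ such that the following holds for every sufficiently large constant $k$. Intersections of $k$ Boolean halfspaces with weights in $[-n,n]$ cannot be PAC learned with membership queries, to error $0.1$ with probability $0.9$, in time $O(n^{ck})$.
\end{theorem}
\begin{proof}
Let $d=\lfloor k/7\rfloor$ and $s=\lfloor\frac d2\min\{\alpha,1/1000\}\rfloor$. For large $q$ take $\phi$ and the hypergraph $G$ of Lemma~\ref{expander}. It has at most $N^{\alpha d}$ edges.

We use variables $x_{a,b,i,j}$ for $a,b\in[d]$ and $i,j\in[q]$, and variables $x'_{m,b}$ for $m\in[d-s]$ and $b\in[d]$. Thus $d^2q^2\le n\le2d^2q^2$. Group the variables $x_{a,b,i,j}$ by the pair $(a,b)$. Number the groups $1,\ldots,d^2$ and let $S_\nu$ be the sum of the variables in group $\nu$. We impose the following linear equations.
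\begin{enumerate}
\item $\sum_\nu S_\nu=d^2$ and $\sum_\nu(d^2+1)^\nu(S_\nu-1)=0$. By uniqueness of digits in base $d^2+1$, they hold exactly when each group $(a,b)$ has a single $1$, say at position $(i_{ab},j_{ab})$. Any integer function of $(i_{ab},j_{ab})$ is then a linear form in the variables of that group.
\item For each $a\in[d]$,
$$\sum_b(i_{ab}+j_{ba})=2d\,i_{aa}\qquad\mbox{and}\qquad\sum_b(i_{ab}^2+j_{ba}^2)=2d\,i_{aa}^2 .$$
They give $\sum_b((i_{ab}-i_{aa})^2+(j_{ba}-i_{aa})^2)=0$. So they hold exactly when $(i_{ab},j_{ab})=(i_a,i_b)$ for a single tuple $(i_1,\ldots,i_d)$.
\item For each $m\in[d-s]$, $\sum_a\phi_m(a,i_{aa})=q\sum_bx'_{m,b}$. Here $\phi_m$ is the $m$th coordinate of $\phi$, taken in $[0,q-1]$. These equations can be satisfied by some $x'$ exactly when the tuple is an edge of $G$.
\end{enumerate}
Thus every solution encodes an edge, and every edge is encoded by some solution. The equations do not depend on $\xi$.

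Next we express $P_d$ by quadratic inequalities, following the idea of \cite{DV21}. For an encoded edge let
$$V=\sum_{a\le d/2}\xi(a,i_a),\qquad W=\sum_{a>d/2}\xi(a,i_a),$$
and let the majority in $P_d$ be $[W\ge\theta]$. The numbers $V$, $W$ and $V^2=\sum_{a,b\le d/2}\xi(a,i_{ab})\xi(b,j_{ab})$ are linear forms in $x$. For each $v\in[0,\lfloor d/2\rfloor]$ impose
$$d(V-v)^2+W-\theta\ge0\ \mbox{ if $v$ is even},\qquad d(V-v)^2+\theta-1-W\ge0\ \mbox{ if $v$ is odd}.$$
The inequalities with $v\ne V$ always hold. The one with $v=V$ holds exactly when $P_d=1$ on the edge.

Let $f_\xi$ be the conjunction of all these conditions. It is an intersection of at most $2(3d+2)+d/2+1\le k$ halfspaces. Each weight is at most $2dq^2$ in absolute value or is bounded by a function of $d$, so it lies in $[-n,n]$ for large $q$.

For a string $\beta$ indexed by the edges, let $F_\beta$ be the function that is $\beta_e$ on the solutions that encode the edge $e$, and $0$ on all assignments that violate an equation. Then $F_{G(\xi)}=f_\xi$.

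Suppose that some learning algorithm runs in time $O(n^{s/3})=O(q^{2s/3})$. Given $\beta$, run it on $F_\beta$ with this time limit, where an example is a fixed encoding of a uniform edge. Both examples and membership queries can be answered from $\beta$. Then choose a fresh uniform edge $e$, and accept if the hypothesis equals $\beta_e$ on its encoding.

If $\beta=G(\xi)$, we accept with probability at least $0.81$. If $\beta$ is uniform, the run has read $o(q^s)$ of its at least $q^s/2$ bits, so we accept with probability at most $1/2+o(1)$. This test has circuits of size $poly(N)$ and advantage more than $1/4$, a contradiction. Since $s=\Omega(k)$, the theorem follows.
\end{proof}

In particular, under the assumption no algorithm for $\FHS_{k,t}$ runs in time $F(k)\,poly(n,t)$, whatever the function $F$ is.

\subsection{Unrestricted Weights}
Theorem~\ref{hard} says nothing about small $k$. Whether intersections of two arbitrary halfspaces are PAC learnable in polynomial time is a well known open problem, and we do not settle it. We show that Boolean membership queries do not make it easier.

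The method, signing the examples, is due to Angluin and Kharitonov \cite{AK95}. Our addition is that the signature can be checked without increasing the number of halfspaces. We use Rompel's theorem \cite{R90}, in the stateless form given in \cite{G04}. If there are one-way functions secure against polynomial size circuits, then there is a stateless signature scheme in which such circuits, given the public key and signatures on messages of their choice, can sign a new message only with negligible probability.

\begin{theorem}\label{useless}
Suppose that there are one-way functions secure against polynomial size circuits, and let $k$ be a constant. If intersections of $k$ Boolean halfspaces are PAC learnable in polynomial time with membership queries, then they are PAC learnable in polynomial time without them.
\end{theorem}
\begin{proof}
Let $f=\bigwedge_j[w^j\cdot x\ge u_j]$ be the target and $\epsilon$ the required error. It is enough to succeed with constant probability. Generate keys with security parameter $n+\lceil1/\epsilon\rceil$, increased to a large constant if necessary.

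Write the verification of a signature $\varsigma$ on a message $x$ as a circuit of NAND gates. For bits $a,b,o$ we have $o={\rm NAND}(a,b)$ exactly when $a+b+2o-o'-2=0$ for some bit $o'$. Let $v$ consist of $x$, $\varsigma$ and the bits $o,o'$ of all gates. Let $L_1(v),\ldots,L_m(v)$ be the left sides of the gate equations and of the equation $o-1=0$ for the output gate. Since $|L_i(v)|\le3$, the integer $L(v)=\sum_i10^iL_i(v)$ is zero exactly when $v$ describes an accepting verification.

Take an integer $C$ larger than all the values $|w^j\cdot x-u_j|$, and let
$$F(v)=\bigwedge_{j=1}^k\,[\,C\cdot L(v)+w^j\cdot x\ge u_j\,].$$
This is an intersection of $k$ halfspaces in polynomially many variables. It equals $1$ if $L(v)>0$, it equals $0$ if $L(v)<0$, and it equals $f(x)$ if $L(v)=0$.

Run the given algorithm on $F$. To supply an example, draw $(x,f(x))$, sign $x$ and complete it to $v$ with $L(v)=0$. For fixed keys these examples are independent and identically distributed. A membership query $v$ with $L(v)\ne0$ is answered by the sign of $L(v)$. If $L(v)=0$ and the message in $v$ has appeared in an example, the answer is its known label. In the remaining case we give up.

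In that case $v$ contains a valid signature on a new message. This has negligible probability. Otherwise, by averaging, we could fix the labeled examples and obtain a polynomial size circuit that forges signatures.

So with constant probability we obtain a hypothesis $h$ with error at most $\epsilon/10$ on signed examples. To predict $f(x)$, sign $x$, complete it to $v$ and output $h(v)$. Fix the coins of the signing algorithm at random. By Markov's inequality, the resulting circuit has error at most $\epsilon$ with probability at least $0.9$.
\end{proof}

\end{document}
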